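# Bandwidth-Constrained Estimation of Vector Parameters in Symmetric Log-Concave Noise: The Price of an Unknown Probability Density Function

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $N$ sensors observes a location parameter of fixed dimension $M\ge2$ in i.i.d. symmetric log-concave noise. It sends $K$ bits to a fusion center, which may adapt the quantizers to earlier messages. The parameter range, the noise covariance and its inverse are bounded polynomially in $N$. We determine how many clairvoyant sensors, with unquantized data and known probability density function (pdf), such a network is worth. Accuracy is measured in Hellinger distance, and the answers hold in the worst case over the pdf, up to logarithmic factors: i) with known pdf, one bit per sensor gives $N$; ii) with unknown pdf, unquantized data give $N^{(M+3)/(2M+2)}$; iii) with unknown pdf, $K$ bits give the smaller of this number and $N^{1/2}(2^KN)^{1/(2M)}$; and iv) for $M\ge3$, bits defined by half-spaces give the smaller of $\sqrt{NK}$ and the corresponding unquantized value, whether or not the pdf is known.**

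***Index Terms*—Adaptive estimation, distributed parameter estimation, log-concave noise, wireless sensor networks.**

## I. Introduction

A wireless sensor network can seldom afford more than a few bits per observation. The resulting loss is usually gauged against a clairvoyant estimator that sees the unquantized data. For scalar location parameters this loss has been studied with known noise pdf [2], [3], and with unknown pdf under support or moment constraints [4], [5]. The recurring conclusion is that one bit per sensor costs little.

Ribeiro and Giannakis [1] pursued this conclusion in two directions. For a scalar parameter and unknown pdf, they built an estimator whose variance is comparable to that of the sample mean. For vector parameters and known log-concave pdf, they showed that half-space regions make the log-likelihood concave, and that in Gaussian noise one well-placed bit per dimension costs a factor $\pi/2$. They did not determine the limits for vector parameters with unknown pdf, or the cost of half-spaces in non-Gaussian noise. For these questions the sample mean is too weak a benchmark. If the noise is uniform on a known convex body, the clairvoyant error is of order $1/N$ rather than $1/\sqrt N$.

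We therefore adopt the finite-sample Hellinger benchmark used by Compton and Valiant [7]. They showed that for *scalar, unquantized* data, ignorance of a symmetric log-concave pdf costs only logarithmic factors. Wang and Gao [8] removed the logarithms. Both results echo the asymptotic theory of adaptive estimation [6]. On the quantization side, one bit preserves the Hellinger distance between *two known* hypotheses up to a logarithm, although many hypotheses can cause an exponential loss [9]. To our knowledge, the limits for vector location parameters under this benchmark were not known, with or without quantization. We find that quantization alone is nearly free, that ignorance alone has a polynomial price once $M\ge2$, and that the two together cost polynomially more. Our exponent for unquantized data also arises in estimating the volume of a convex body [10].

The model and the main theorem are stated in Section II. We then show that one bit per sensor suffices when the effective support of the noise is known (Section III). Next we learn this support from quantized data, and prove that no scheme does better (Section IV). Half-space regions are treated in Section V, and Section VI concludes the paper.

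## II. Problem Statement

Fix $M\ge2$ and $\nu\ge1$. The sensors observe

$$\mathbf x(n)=\boldsymbol\theta+\mathbf w(n)\in\mathbf R^M,\qquad n=0,\dots,N-1,\tag{1}$$

under the following assumptions.

- **a1)** The $\mathbf w(n)$ are i.i.d. with a log-concave pdf $p$, taken upper semicontinuous, and $p(-\mathbf w)=p(\mathbf w)$.
- **a2)** $|\boldsymbol\theta|\le N^\nu$, and the eigenvalues of the noise covariance lie in $[N^{-\nu},N^\nu]$.

Sensor $n$ transmits $b_k(n)=\mathbf 1\{\mathbf x(n)\in B_k(n)\}$ for $k=1,\dots,K$. The fusion center chooses these $K$ regions together, using its own randomness and the bits of earlier sensors. With arbitrary measurable regions, a sensor can implement any partition into $L:=2^K$ cells. We also consider half-space regions and unquantized sensors.

An error $\mathbf v=\hat{\boldsymbol\theta}-\boldsymbol\theta$ is measured by

$$h^2(\mathbf v):=\int\Big(\sqrt{p(\mathbf x)}-\sqrt{p(\mathbf x+\mathbf v)}\Big)^2d\mathbf x.\tag{2}$$

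This loss is invariant under affine changes of coordinates, and $h$ obeys the triangle inequality. If $h^2(\mathbf v)=1/(5m)$, the laws of $m$ unquantized observations under $\boldsymbol\theta$ and $\boldsymbol\theta+\mathbf v$ are within total variation $1/\sqrt5<1/2$. Thus, *for every* $p$, any estimator using $m$ clairvoyant sensors has loss at least $1/(20m)$ with probability above $1/4$ at one of these two points.

Accordingly, the *equivalent number of clairvoyant sensors* $N_e$ is the supremum of all $m$ for which some scheme guarantees

$$\Pr\{h^2(\hat{\boldsymbol\theta}-\boldsymbol\theta)\le1/m\}\ge3/4\quad\text{for all }(p,\boldsymbol\theta)\text{ obeying a1), a2)}.\tag{3}$$

The scheme may depend on $p$ only when the pdf is declared known. In all cases $N_e\le20N$.

Throughout, $N$ is large and $\Lambda:=\ln N$. Positive constants $c,C$ depend only on $M,\nu$, and $A\lesssim B$ means $A\le CB$.

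**Theorem 1:** Assume a1) and a2), and let $N_*:=N^{(M+3)/(2M+2)}$. Up to factors $\Lambda^{\pm C}$, uniformly in $K\ge1$, the value of $N_e$ is as follows.

| Sensors | Known pdf | Unknown pdf |
|---|---|---|
| Unquantized | $N$ | $N_*$ |
| $K$ arbitrary regions | $N$ | $\min\{N^{1/2}(2^KN)^{1/(2M)},\,N_*\}$ |
| $K$ half-spaces, $M\ge3$ | $\min\{\sqrt{NK},\,N\}$ | $\min\{\sqrt{NK},\,N_*\}$ |

We will use three standard properties of log-concave laws [11]. They are closed under convolution. For convex $A$, the function $t\mapsto\Pr\{\mathbf w+t\mathbf v\in A\}$ is log-concave. For convex $A,B$, the probability of $(A+B)/2$ is at least the geometric mean of the probabilities of $A$ and $B$.

## III. Vector Parameter Estimation—Known Noise pdf

The estimator of this section uses the pdf only through a convex set that approximates the effective support of the noise. This will let us reuse it in Sections IV and V.

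### A. Whitening

**Lemma 1:** Without knowledge of $p$, $O(\Lambda^2)$ sensors with one half-space each yield, with probability $1-o(1)$, affine coordinates in which $|\boldsymbol\theta|\le1$ and $c\mathbf I\preceq\operatorname{cov}(\mathbf w)\preceq\mathbf I$.

*Proof:* See Appendix A.

We work in these coordinates. There $p(\mathbf x)\le Ce^{-c|\mathbf x|}$ everywhere, and $p(\mathbf x)\ge c$ for $|\mathbf x|\le c$ [12]. Since $p$ is unimodal along lines,

$$h^2(\mathbf v)\le\|p-p(\cdot+\mathbf v)\|_1\lesssim|\mathbf v|.\tag{4}$$

Define the *effective support* $S:=\{p\ge N^{-2}p(\mathbf 0)\}$. It is a symmetric convex body containing a ball of radius $c$, and $\boldsymbol\theta+2S$ lies in the centered ball of radius $R:=C\Lambda$. Moreover,

$$\Pr\{\mathbf w\notin S\}\lesssim\Lambda^MN^{-2},\tag{5}$$

so all $\mathbf w(n)$ lie in $S$ with probability $1-o(1)$.

### B. Envelopes of the Noise

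Fix $\delta\in[1/N,\,1/(16M)]$. For use in Section V, we allow the observations to be $\boldsymbol\theta+\tilde{\mathbf w}$ with $\tilde{\mathbf w}=\mathbf w+\mathbf u$. Here $\mathbf u$ is either zero or an independent dither, uniform on a centered cube contained in $\delta S$. The loss $h$ always refers to $p$.

A symmetric convex body $\Omega$ is a *$\delta$-envelope* if

$$\Omega\subset(1+2\delta)S,\qquad\Pr\{\tilde{\mathbf w}\notin\Omega\}\le\delta.\tag{6}$$

The next lemma shows that every shift with large loss has a multiple that pushes substantial probability out of the envelope.

**Lemma 2:** Let $\Omega$ be a $\delta$-envelope, $\gamma\ge1/N$, and $h^2(\mathbf v)\ge100\Lambda^3\gamma$. Then some power of two $t\in[1,N^2]$ satisfies

$$\Pr\{\tilde{\mathbf w}+t\mathbf v\notin\Omega\}\ge\max\big\{2\delta,\ ct^2\min(\gamma,\gamma^2/\delta)\big\}.\tag{7}$$

*Proof:* Let $\lambda(\mathbf x)$ be the positive part of $\ln[p(\mathbf x)/p(\mathbf x+\mathbf v)]$. The symmetry $\mathbf x\mapsto-\mathbf x-\mathbf v$ gives

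$$h^2(\mathbf v)=2\,\mathrm E\big(1-e^{-\lambda(\mathbf w)/2}\big)^2\le2\,\mathrm E\min\{1,\lambda^2(\mathbf w)\}.$$

By log-concavity, $\mathbf x+\ell\mathbf v\notin S$ whenever $\ell\ge1$ and $\ell\lambda(\mathbf x)>2\Lambda$. Let $\ell(\mathbf x)$ be the first $\ell\in\{1,2,4,\dots\}$ with $\mathbf x+\ell\mathbf v\notin S$. Then $\min\{1,\lambda(\mathbf x)\}\le4\Lambda/\ell(\mathbf x)$, so

$$h^2(\mathbf v)\le32\Lambda^2\Big[N^{-2}+\sum_{\ell=1,2,4,\dots;\ \ell\le N}\ell^{-2}\Pr\{\mathbf w+\ell\mathbf v\notin S\}\Big].$$

Hence one of these $\ell$ has $\Pr\{\mathbf w+\ell\mathbf v\notin S\}\ge\gamma\ell^2$. In particular $\gamma\ell^2\le1$.

The function $\Psi(t):=\Pr\{\mathbf w+t\mathbf v\in S\}$ is log-concave, with $\Psi(\ell)\le e^{-\gamma\ell^2}$ and, by (5), $\Psi(0)\ge e^{-\gamma/2}$. Therefore $\Psi(t)\le e^{-\gamma\ell t/2}$ for $t\ge\ell$. As $p$ is nonincreasing along rays from the origin, for $t\ge2\ell$ we get

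$$\Pr\{\tilde{\mathbf w}+t\mathbf v\in\Omega\}\le\Pr\{\mathbf w+t\mathbf v\in(1+3\delta)S\}\le(1+3\delta)^M\Psi\Big(\frac t{1+3\delta}\Big)\le e^{3M\delta-\gamma\ell t/4}.$$

Let $t$ be the least power of two that is at least $\max\{2\ell,\,32M\delta/(\gamma\ell)\}$. Then $t\le N^2$ and $32M\delta\le\gamma\ell t\le4$. The probability in (7) is thus at least $1-e^{-\gamma\ell t/8}\ge\gamma\ell t/16\ge2\delta$. Finally, $\gamma\ell/t\ge\min\{\gamma/4,\,\gamma^2/(64M\delta)\}$. □

### C. Estimation With One Bit per Sensor

An envelope defines convex, even penalties whose gradients are small deep inside $\Omega$. Their expected gradients can therefore be measured through rare events, and we use them in an ellipsoid method.

**Proposition 1:** Given a $\delta$-envelope and no other knowledge of $p$, $N/2$ sensors sending one bit each yield, with probability $1-o(1)$,

$$h^2(\hat{\boldsymbol\theta}-\boldsymbol\theta)\lesssim\Lambda^6\sqrt{\delta/N}.\tag{8}$$

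*Proof:* See Appendix B.

If $p$ is known, $(1+\delta)S$ is a $\delta$-envelope by (5). Taking $\delta=1/N$ and recalling $N_e\le20N$ proves the two entries equal to $N$ in Theorem 1.

## IV. Vector Parameter Estimation—Unknown Noise pdf

### A. Learning an Envelope

A convex body is determined to accuracy $\delta$ by its distances from about $\delta^{-(M-1)/2}$ surrounding points, an idea of Dudley [15] and Bronshtein [16]. We find such distances by bisection, with each sensor watching up to $L-1$ of the points.

**Proposition 2:** Suppose that

$$\delta\ge\Lambda^5\max\big\{(NL)^{-1/M},\,N^{-2/(M+1)}\big\}.\tag{9}$$

Then, without knowledge of $p$, $o(N)$ sensors with $L$-level quantizers yield a $\delta$-envelope with probability $1-o(1)$.

*Proof:* Let $S':=\boldsymbol\theta+(1+\delta)S$. By (5) we may assume that it contains all observations. Put $\zeta:=c\sqrt\delta$, and place $J\lesssim(R/\zeta)^{M-1}$ anchors forming a $\zeta$-net of the sphere of radius $3R$.

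Each anchor $\mathbf a$ keeps an interval $[r_{\mathbf a},r'_{\mathbf a}]$, initially $[0,4R]$. It is *live* while this interval is longer than $\zeta^2$. Its trial ball is the open ball about $\mathbf a$ whose radius is the midpoint of the interval.

Let $k:=\min\{L-1,J\}$ and $\delta':=c\delta/\Lambda$. An epoch uses $\lceil3\Lambda J/(k\delta')\rceil$ sensors. Each receives a uniformly random set of $k$ anchors. It reports a live one whose trial ball contains its observation, or reports that there is none.

- If some anchor is reported, move the upper end of its interval to the midpoint.
- Otherwise, move the lower end of every live interval to its midpoint.

After $O(J\Lambda)$ epochs no anchor is live, and only $O(\Lambda)$ epochs are of the second kind. By (9), the number of sensors used is at most

$$C\Lambda^3\frac{J^2}{k\delta}\lesssim\Lambda^{2M+1}\big(\delta^{-M}/L+\delta^{-(M+1)/2}\big)=o(N).$$

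If the union of the live trial balls has probability above $\delta'$, an epoch is of the second kind with probability at most $N^{-3}$. Hence, with probability $1-o(1)$, the open balls with the final radii $r_{\mathbf a}$ have a union of probability at most $\delta/2$. Remove them from the closed centered ball of radius $R$, and call the remainder $D$. Then $D$ has probability at least $1-\delta$.

Each report certifies that the trial ball meets $S'$, so at the end $r_{\mathbf a}\ge\operatorname{dist}(\mathbf a,S')-\zeta^2$. Let $\mathbf x\in D$ be at distance $\tau>0$ from $S'$, and let $\mathbf n$ be the unit vector from its nearest point in $S'$ toward $\mathbf x$. Choose an anchor $\mathbf a$ within $\zeta$ of the point where the ray from $\mathbf x$ in direction $\mathbf n$ meets the sphere. Then $\mathbf n^T(\mathbf a-\mathbf x)\ge1$, and the part of $\mathbf a-\mathbf x$ orthogonal to $\mathbf n$ has length at most $\zeta$. Consequently,

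$$\tau+\mathbf n^T(\mathbf a-\mathbf x)-\zeta^2\le\operatorname{dist}(\mathbf a,S')-\zeta^2\le|\mathbf a-\mathbf x|\le\mathbf n^T(\mathbf a-\mathbf x)+\zeta^2,$$

and $\tau\le2\zeta^2$. For a small enough constant in $\zeta$, the convex hull $D'$ of $D$ thus lies in $\boldsymbol\theta+(1+2\delta)S$.

Set $\Omega:=(D'-D')/2\subset(1+2\delta)S$. This is the Minkowski average of $D'-\boldsymbol\theta$ and $\boldsymbol\theta-D'$, each of which contains $\tilde{\mathbf w}$ with probability at least $1-\delta$. Log-concavity gives (6). □

Propositions 1 and 2 prove achievability for unknown pdf in the first two rows of Theorem 1.

### B. A Least Favorable Family

We perturb a convex body on many small patches, as is customary in support estimation [17]. The patches overlap, so that no part of the upper or lower boundary is known.

Write $\mathbf x=(\mathbf y,z)$ with $\mathbf y\in Y:=[-1,1]^{M-1}$. Let $N^{-2/(M+1)}\le\delta\le N^{-1/M}$, $\xi:=\Lambda\sqrt\delta$ and $\alpha:=\xi^{M-1}$. Take the tensor-product cubic B-splines centered on the grid $\xi\mathbf Z^{M-1}$, merge each with its mirror image, and keep those not vanishing on $Y$. This gives $O(1/\alpha)$ even functions $\beta_j\ge0$ that sum to one on $Y$. Their supports have volume $O(\alpha)$, their second derivatives are $O(\xi^{-2})$, and at most $4^{M-1}$ of them are nonzero at any point. Define

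$$H_{\mathbf s}(\mathbf y):=3-\frac{|\mathbf y|^2}M+\sum_js_j\beta_j(\mathbf y),\qquad f_{\mathbf s}(\mathbf y,z):=\mathbf 1_Y(\mathbf y)\,e^{-N(|z|-H_{\mathbf s}(\mathbf y))_+},\tag{10}$$

and $p_{\mathbf s}:=f_{\mathbf s}/V(\mathbf s)$, where $V(\mathbf s):=\int f_{\mathbf s}\ge1$.

Let the $s_j$ be independent exponential variables of mean $\delta$, with joint density $\pi$. With probability $1-o(1)$ all are at most $3\Lambda\delta$. We call such $\mathbf s$ *typical*. For typical $\mathbf s$ the sum in (10) has Hessian $O(1/\Lambda)$, so $H_{\mathbf s}$ is concave and $p_{\mathbf s}$ obeys a1) and a2).

The function $f_{\mathbf s}$ is nondecreasing in each $s_j$, and $\partial V/\partial s_j\lesssim\alpha$. Thus, for $u\ge0$ and $n\le N$,

$$\frac{\pi(\mathbf s+u\mathbf e_j)}{V(\mathbf s+u\mathbf e_j)^n}\ge e^{-\kappa u}\frac{\pi(\mathbf s)}{V(\mathbf s)^n},\qquad\kappa:=\frac1\delta+CN\alpha.\tag{11}$$

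We restrict the parameter to $\boldsymbol\theta=(\mathbf 0,\vartheta)$.

**Lemma 3:** Let $\mathbf s\sim\pi$ (unknown pdf) or $\mathbf s=\mathbf 0$ (known pdf). Suppose that, for every scheme and every $\vartheta$, the data at the fusion center have Fisher information at most $I\ge1$ about $\vartheta$. Then $N_e\lesssim\sqrt I$.

*Proof:* Let $r:=1/(5\sqrt I)$. The laws of the data at $\vartheta=0$ and $\vartheta=r$ have Hellinger distance, and hence total variation, at most $r\sqrt I/2=0.1$. So for one of these values and some typical $\mathbf s$, we have $|\hat{\boldsymbol\theta}-\boldsymbol\theta|\ge r/2$ with probability above $1/4$.

Now $f_{\mathbf s}=1$ on a convex body $G$ containing the unit ball. Outside $G$, we have $f_{\mathbf s}\le e^{-2}$ except on a set of volume $O(1/N)$. Also $\operatorname{vol}((G+\mathbf v)\setminus G)\ge c\min\{|\mathbf v|,1\}$. Hence $h^2(\mathbf v)\ge cr-C/N$ whenever $|\mathbf v|\ge r/2$. This proves the claim unless $r\lesssim1/N$, in which case it follows from $N_e\le20N$. □

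### C. Unquantized Observations

**Proposition 3:** With unknown pdf, unquantized sensors have $N_e\le\Lambda^CN_*$.

*Proof:* Take $\delta=N^{-2/(M+1)}$, so that $\kappa\lesssim\Lambda^{M-1}/\delta$. At $\vartheta=0$ the data have density $Q=\int\pi(\mathbf s)\prod_np_{\mathbf s}(\mathbf y_n,z_n)\,d\mathbf s$, and $\vartheta$ shifts all the $z_n$. Since $Q$ is even in each $z_n$ separately, the cross terms in the Fisher information vanish:

$$I=\int\frac{(\sum_n\partial_{z_n}Q)^2}Q=\sum_n\int\frac{(\partial_{z_n}Q)^2}Q.$$

Given $n$, choose $j$ with $\beta_j(\mathbf y_n)\ge4^{1-M}$. If $|z_n|$ grows by $u$ and $s_j$ grows by $4^{M-1}u$, none of the $N$ factors $f_{\mathbf s}$ decreases. By (11), increasing $|z_n|$ by $u$ therefore multiplies $Q$ by at least $e^{-C\kappa u}$. As $Q$ is nonincreasing in $|z_n|$, we get $|\partial_{z_n}Q|\lesssim\kappa Q$.

Also $\int|\partial_{z_n}Q|\le\mathrm E\int|\partial_zp_{\mathbf s}|\lesssim1$. Hence $I\lesssim N\kappa$, and Lemma 3 applies. □

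### D. Quantized Observations

**Proposition 4:** With unknown pdf and $L\le N^{(M-1)/(M+1)}$, arbitrary $L$-level quantizers have $N_e\le\Lambda^CN^{1/2}(NL)^{1/(2M)}$.

*Proof:* See Appendix C.

For larger $L$ the bound of Proposition 3 is the smaller one. The first two rows of Theorem 1 are now proved.

*Remark 1:* Fisher information bounds for quantized data appear in [18], and sums of coordinatewise Hellinger distances for interactive schemes appear in [19]. Here a bound valid for every quantizer at a fixed $\mathbf s$ cannot suffice, because by Section III a well-matched bit is nearly lossless. The proof instead shows that earlier messages reveal too little about $\mathbf s$ to design such a bit.

## V. Half-Space Regions

Half-spaces guarantee a concave log-likelihood [1, Prop. 5]. The next result gives their price and completes the proof of Theorem 1.

**Proposition 5:** For $M\ge3$ and $K$ half-spaces per sensor, $N_e$ is as in the last row of Theorem 1.

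*Proof:* See Appendix D.

*Remark 2:* Up to logarithms, $K$ dependent half-space bits from one sensor are thus worth the same as $K$ independent bits from different sensors, until the unquantized value is reached.

### A. Practical Considerations

Consider $M=3$. One well-designed bit per sensor is worth about $N$ clairvoyant sensors if the pdf is known. If it is unknown, unquantized sensors are worth $N^{3/4}$ and one-bit sensors are worth $N^{2/3}$. One half-space per dimension is worth $N^{1/2}$ in either case. In general, matching unquantized sensors under an unknown pdf, within logarithmic factors, takes $\frac{M-1}{M+1}\log_2N\pm O(\log\log N)$ bits per sensor.

These are worst-case statements, and they do not conflict with the factor $\pi/2$ for Gaussian noise. Our schemes use feedback, their constants and logarithmic powers grow with $M$, and we make no claim about computational cost. The half-space converse uses $M\ge3$, and we do not settle half-spaces in the plane.

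## VI. Conclusion

For location estimation in symmetric log-concave noise of fixed dimension, with feedback, we determined up to logarithms the worst-case cost of quantization and of an unknown pdf. Both costs are governed by the accuracy $\delta$ with which the quantizers can follow the boundary of the effective support of the noise: the network is worth about $\sqrt{N/\delta}$ clairvoyant sensors. With a known pdf, $\delta$ is about $1/N$. With an unknown pdf it is the larger of $(2^KN)^{-1/M}$ and $N^{-2/(M+1)}$. In three or more dimensions, $K$ half-spaces add a floor of $1/K$.

## Appendix

### A. Proof of Lemma 1

Divide the observations by $N^\nu$. Then $|\boldsymbol\theta|\le1$, and the covariance satisfies $\boldsymbol\Sigma\preceq\mathbf I$ and $\det\boldsymbol\Sigma\ge N^{-3\nu M}$. Fix a small constant $\epsilon$.

As in [1, Sec. IV], moments of a projection of $\mathbf x$ are integrals of its tail probabilities. Log-concave tails are uniformly exponential, so the integrals for the first two moments can be truncated to a constant range. By Hoeffding's inequality, $O(\Lambda)$ bits with uniformly random thresholds give $|\hat{\boldsymbol\theta}-\boldsymbol\theta|\le\epsilon$ and $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le\epsilon$, except with probability $N^{-2}$.

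If $\hat{\boldsymbol\Sigma}\succeq2\epsilon\mathbf I$, stop, since then $\boldsymbol\Sigma\succeq\epsilon\mathbf I$. Otherwise replace $\mathbf x$ by $(\hat{\boldsymbol\Sigma}+2\epsilon\mathbf I)^{-1/2}(\mathbf x-\hat{\boldsymbol\theta})$ and repeat. This preserves $|\boldsymbol\theta|\le1$ and $\boldsymbol\Sigma\preceq\mathbf I$. It at least doubles $\det\boldsymbol\Sigma$, because $\det(\hat{\boldsymbol\Sigma}+2\epsilon\mathbf I)\le4\epsilon(1+3\epsilon)^{M-1}\le1/2$. So there are $O(\Lambda)$ repetitions. □

### B. Proof of Proposition 1

*1) Measurements:* For $0\le\psi\le1$ and $U$ uniform on $[0,1]$, the region $\{\psi>U\}$ gives a bit with mean $q=\mathrm E\psi(\mathbf x)$. The average $\hat q$ of $n$ such bits satisfies $\Pr\{|\sqrt{\hat q}-\sqrt q|>\eta\}\le2e^{-n\eta^2}$ [13]. We make $O(\Lambda^2)$ measurements, each with $\lceil2\Lambda/\eta^2\rceil$ sensors, where $\eta^2:=C\Lambda^3/N$. These fit within $N/2$ sensors, and we may assume that all are accurate to $\eta$.

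*2) One round:* We maintain an ellipsoid containing $\Theta_0$, the ball of radius $N^{-2}$ about $\boldsymbol\theta$ in the whitened coordinates. Initially it is the ball of radius 2. In each round, use coordinates in which the current ellipsoid is the centered unit ball. Define

$$d(\mathbf x):=\max_{|\mathbf n|=1}\Big[\mathbf n^T\mathbf x-\max_{\mathbf x'\in\Omega}\mathbf n^T\mathbf x'\Big].$$

This function is convex, even and 1-Lipschitz, with $|\nabla d|=1$ almost everywhere and $\Omega=\{d\le0\}$. For each power of two $t\in[1,N^2]$, let

$$\phi_t:=t\ln(1+e^{d/t}),\qquad\Phi_t(\mathbf c):=\mathrm E\,\phi_t(\mathbf x-\mathbf c).$$

Then $\Phi_t$ is convex, differentiable and symmetric about $\boldsymbol\theta$, so it is minimized there. Also $|\nabla\phi_t|=\sigma(d/t)$, where $\sigma$ is the logistic function.

For every $t$ and every vertex $\mathbf c$ of the centered cube with $|\mathbf c|=1/(8M)$, measure $q:=\mathrm E|\nabla\phi_t(\mathbf x-\mathbf c)|$. Measure also the means of the positive and negative parts of each component of $\nabla\phi_t(\mathbf x-\mathbf c)$. Each of these means is at most $q$, so we obtain an estimate of $\mathbf g:=\nabla\Phi_t(\mathbf c)$ with

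$$|\hat{\mathbf g}-\mathbf g|\le\epsilon:=6\sqrt M\,\eta\big(\sqrt{\hat q}+\eta\big).$$

If some pair $(t,\mathbf c)$ has $|\hat{\mathbf g}|\ge32M\epsilon$, cut the ball by $\{\boldsymbol\theta':\hat{\mathbf g}^T\boldsymbol\theta'\le|\hat{\mathbf g}|/(4M)\}$. By the shallow-cut lemma [14, Ch. 3], the remaining set lies in an ellipsoid with at most $1-c$ times the volume of the ball. This is the next ellipsoid. If no pair qualifies, output the center.

*3) Cuts retain $\Theta_0$:* Let $\boldsymbol\theta'\in\Theta_0$. Convexity, $\nabla\Phi_t(\boldsymbol\theta)=\mathbf 0$, $|\nabla\phi_t|\le1$ and (4) give

$$\mathbf g^T(\boldsymbol\theta'-\mathbf c)\le\Phi_t(\boldsymbol\theta')-\Phi_t(\boldsymbol\theta)\le2|\nabla\Phi_t(\boldsymbol\theta')-\nabla\Phi_t(\boldsymbol\theta)|\le CN^{-2}\le\epsilon.$$

Hence $\hat{\mathbf g}^T\boldsymbol\theta'\le|\hat{\mathbf g}|/(8M)+3\epsilon\le|\hat{\mathbf g}|/(4M)$. Comparing volumes shows that the algorithm stops after $O(\Lambda)$ rounds.

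*4) A large loss forces a cut:* Let $\gamma:=C_1(\eta^2+\eta\sqrt\delta)$, with $C_1$ a large constant. Suppose the error $\mathbf v$ of the center has $h^2(\mathbf v)\ge100\Lambda^3\gamma$. Take $t$ from Lemma 2, and let $P$ be the probability in (7). Since $|\mathbf v|\le1$,

$$\Pr\{-t<d(\tilde{\mathbf w})\le0\}\ge P-\delta\ge P/2.$$

Therefore $\mu:=\mathrm E[\sigma(d(\tilde{\mathbf w})/t)\mathbf 1\{\tilde{\mathbf w}\in\Omega\}]$ satisfies $\mu\ge P/8\ge\delta/4$ and $\mu\ge cC_1t^2\eta^2$.

For $|\mathbf c|\le1$ we have $|d(\mathbf x-\mathbf c)-d(\tilde{\mathbf w})|\le2$. Both $\ln\sigma$ and $\ln\sigma'$ are 1-Lipschitz, and $\sigma'\ge\sigma/2$ on $(-\infty,0]$. Since $d$ is convex, the distributional Laplacian of $\phi_t$ is at least $\sigma'(d/t)/t$. Consequently, on the unit ball,

$$q\le e^2(\mu+\delta)\le5e^2\mu,\qquad\operatorname{tr}\nabla^2\Phi_t\ge\frac\mu{2e^2t}.$$

By the mean value inequality, $\Phi_t$ exceeds $\Phi_t(\mathbf 0)$ by $c\mu/t$ somewhere on the sphere inscribed in the cube. By convexity it does so at a vertex, and there $|\mathbf g|\ge c\mu/t\ge c\sqrt{C_1}\,\eta\sqrt\mu$. Meanwhile $\epsilon\lesssim\eta\sqrt\mu$. For $C_1$ large, this pair qualifies for a cut.

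The output therefore has loss below $100\Lambda^3\gamma$. Since $\delta\ge1/N$, this gives (8). □

### C. Proof of Proposition 4

Take $\delta=(NL)^{-1/M}$. The restriction on $L$ gives

$$L\alpha\le\Lambda^{M-1},\qquad NL\alpha^2=\Lambda^{2M-2}/\delta.\tag{12}$$

Fix $\vartheta$ and the randomness of the scheme. For a set $A$, define

$$F(A)=\int_Af_{\mathbf s}(\mathbf x-\boldsymbol\theta)\,d\mathbf x,\qquad g_j(A)=\frac{\partial F(A)}{\partial s_j},\qquad g(A)=\sum_jg_j(A),$$

and write $F(A;\mathbf s)$ when the argument matters. The measure $g$ has density $Nf_{\mathbf s}\mathbf 1\{|z|>H_{\mathbf s}\}$, shifted by $\boldsymbol\theta$. Its mass per unit of $d\mathbf y$ is 2 for every $\mathbf s$. Hence $|\partial_\vartheta F|\le g\le NF$ and $g(\mathbf R^M)\lesssim1$.

For a constant $C_0$, we have $g_j(\mathbf R^M)\le C_0\alpha$, and changing $s_j$ changes $g(A)$ by at most $C_0\alpha$. For $0\le u\le\delta$, the decrements $\Delta_j(A):=F(A;\mathbf s)-F(A;\mathbf s-u\mathbf e_j)$ satisfy

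$$0\le\Delta_j(A)\le C_0\alpha u,\qquad\sum_j\Delta_j(A)\le4^{M-1}F(A).\tag{13}$$

The second bound follows from the bounded overlap of the $\beta_j$.

Revealing $\mathbf s$ after all messages are sent can only increase the Fisher information. By the chain rule, a given sensor then contributes at most $\mathrm EX$, where

$$X:=\sum_A\frac{g(A)^2}{F(A)}\lesssim N.\tag{14}$$

The sum runs over its cells with $F(A)>0$. These cells depend on $\mathbf s$ only through the earlier messages, whose law we denote by $P_{\mathbf s}$. We will show that $\mathrm EX\le\Lambda^C/\delta$, after which Lemma 3 finishes the proof.

Let $B\ge2C_0$ be a large constant, chosen at the end. Other constants do not depend on $B$. Call a cell *small* if $g(A)\le B\alpha$, and *large* otherwise.

*1) Small cells:* Cells with $F\le N^{-4}$ contribute at most $LN^{-2}\le1$ to $X$. The other small cells contribute at most

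$$2B\alpha\sum_jT_j,\qquad T_j(\mathbf s):=\sum_A\frac\partial{\partial s_j}\ln\big(F(A)+N^{-4}\big)\ge0.$$

By (11), raising $s_j$ by $u\le1/\kappa$ multiplies the joint density of $\mathbf s$ and the earlier messages by at least $e^{-1}$. Hence $\mathrm ET_j(\mathbf s)\le e\,\mathrm ET_j(\mathbf s-u\mathbf e_j)$, where the cells are still those generated under $\mathbf s$. Averaging over $u\in[0,1/\kappa]$ gives

$$\mathrm ET_j\le e\kappa\,\mathrm E\sum_A\ln\frac{F+N^{-4}}{F-\Delta_j+N^{-4}}\le e\kappa\,\mathrm E\sum_A\frac{\Delta_j}F\ln(1+N^4V).$$

Here $\Delta_j$ is taken at $u=1/\kappa$, and the second step uses convexity in $\Delta_j\in[0,F]$. Summing over $j$ with (13), small cells contribute in expectation at most

$$1+CB\Lambda L\alpha\kappa\lesssim1+B\Lambda\big(L\alpha/\delta+NL\alpha^2\big).\tag{15}$$

*2) Sensitivity of the earlier messages:* Let $\mathcal H^2(P,P'):=\sum(\sqrt P-\sqrt{P'})^2$. For two laws of a sequence, $\mathcal H^2(P,P')$ is at most seven times the $P$-expectation of the sum of the values of $\mathcal H^2$ between their successive conditional laws [20]; see also [21].

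For one sensor, the conditional laws under $\mathbf s$ and $\mathbf s-u\mathbf e_j$ have

$$\mathcal H^2\lesssim\sum_A\frac{\Delta_j(A)^2}{F(A)}+(\alpha u)^2,$$

where the last term accounts for the change in $V$. Using (13) and the fact that there are $O(1/\alpha)$ indices $j$, we obtain for every $\mathbf s$

$$\sum_j\mathcal H^2(P_{\mathbf s},P_{\mathbf s-u\mathbf e_j})\lesssim NL\alpha u.\tag{16}$$

*3) Large cells:* Cells with $g/F<B/\delta$ contribute at most $CB/\delta$. For $\rho=2^iB/\delta\le N$ with $i\ge0$, let $\mathcal G_\rho(\mathbf s)$ be the set of large cells with $g\ge\rho F$. The remaining large cells contribute at most $2\sum_\rho\rho\,\Gamma_\rho$ in expectation, where

$$\Gamma_\rho:=\sum_j\mathrm E\,U_j,\qquad U_j:=\sum_{A\in\mathcal G_\rho(\mathbf s)}g_j(A;\mathbf s)\le C_0\alpha.$$

Let $\varepsilon:=B/\rho\le\delta$ and $\mathbf s':=\mathbf s+u\mathbf e_j$ with $0\le u\le\varepsilon$. For $A\in\mathcal G_\rho(\mathbf s)$,

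$$g(A;\mathbf s')\ge\tfrac12g(A;\mathbf s),\qquad F(A;\mathbf s')\le\frac{g(A;\mathbf s)+C_0\alpha B}\rho\le\frac{(1+C_0)\,g(A;\mathbf s)}\rho.$$

So $A$ belongs to the set $\mathcal G'_\rho(\mathbf s')$ of all cells with $g\ge c_0\rho F$ at $\mathbf s'$, where $c_0:=1/(2+2C_0)$.

Replace the message law $P_{\mathbf s}$ by $P_{\mathbf s'}$, using the pointwise inequality $P\le2P'+2(\sqrt P-\sqrt{P'})^2$. Then use $\pi(\mathbf s)\le e\,\pi(\mathbf s')$ and rename $\mathbf s'$ as $\mathbf s$. This gives

$$\mathrm E\,U_j\le2e\,\mathrm E\sum_{A\in\mathcal G'_\rho(\mathbf s)}g_j(A;\mathbf s-u\mathbf e_j)+2eC_0\alpha\,\mathrm E\,\mathcal H^2(P_{\mathbf s},P_{\mathbf s-u\mathbf e_j}).$$

The average of $g_j(A;\mathbf s-u\mathbf e_j)$ over $u\in[0,\varepsilon]$ is $\Delta_j(A)/\varepsilon$, with $\Delta_j$ taken at $u=\varepsilon$. Summing over $j$ with (13) and (16),

$$\rho\,\Gamma_\rho\lesssim\frac{\rho^2}B\,\mathrm E\sum_{A\in\mathcal G'_\rho(\mathbf s)}F(A)+BNL\alpha^2.$$

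For each cell, the sum of $\rho^2$ over those $\rho$ with $A\in\mathcal G'_\rho$ is $O(g^2/F^2)$. There are $O(\Lambda)$ values of $\rho$, so

$$\sum_\rho\rho\,\Gamma_\rho\lesssim\frac{\mathrm EX}B+B\Lambda NL\alpha^2.\tag{17}$$

For $B$ large, the first term is absorbed into $\mathrm EX$, which is finite by (14). Then (12), (15) and (17) give $\mathrm EX\le\Lambda^C/\delta$. □

### D. Proof of Proposition 5

*1) Achievability:* Apply Lemma 1. If $K<\Lambda^2$, let each sensor compare one coordinate with a threshold uniform on $[-R,R]$. Averaging the bits estimates $\boldsymbol\theta$ within $\Lambda^C/\sqrt N$ with probability $1-o(1)$, and (4) gives the claim.

If $K\ge\Lambda^2$, quantize each coordinate with $\lfloor K/M\rfloor$ equally spaced thresholds covering $[-R,R]$. Give each grid an independent uniform offset. The midpoint of the reported cell equals $\mathbf x+\mathbf u$, where $\mathbf u$ is independent of $\mathbf x$ and uniform on a centered cube of side $O(\Lambda/K)$ [22]. This holds unless an observation leaves the range, which has total probability $o(1)$.

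The fusion center can therefore run Propositions 1 and 2 on these midpoints, simulating any number of levels, provided $\delta\ge C\Lambda/K$. Take $\delta=\max\{C\Lambda/K,\,1/N\}$ for known pdf and $\delta=\max\{C\Lambda/K,\,\Lambda^5N^{-2/(M+1)}\}$ for unknown pdf. Then (8) gives the stated values.

*2) Converse:* In view of $N_e\le20N$ and Proposition 3, it suffices to prove $N_e\lesssim\sqrt{NK\Lambda}$ for the known pdf $p_{\mathbf 0}$. By Lemma 3, this follows if $X\lesssim K\Lambda$ in (14) for the cells of any $K$ hyperplanes. Translate so that $\vartheta=0$.

Fix $\rho\in\{2,4,\dots\}$ with $\rho\le N$. For each $\mathbf y\in Y$ consider the two vertical segments

$$H_{\mathbf 0}(\mathbf y)-2/\rho\le|z|\le H_{\mathbf 0}(\mathbf y)+3\Lambda/N.$$

Together these segments carry all but $O(N^{-3})$ of the measure $g$.

A vertical hyperplane meets them only for a null set of $\mathbf y$. Any other hyperplane meets the upper (or lower) segment only if $|\mathbf y|^2$ is within $M(2/\rho+3\Lambda/N)$ of a fixed affine function of $\mathbf y$. Since $M-1\ge2$, we can fix all but two coordinates of $\mathbf y$. The condition then describes an annulus or a disk of area $O(1/\rho+\Lambda/N)$. Hence the cut segments carry $g$-mass $O(K/\rho+K\Lambda/N)$.

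An uncut segment lies in a single cell $A$. Per unit of $d\mathbf y$, it adds at most 1 to $g(A)$ and at least $2/\rho$ to $F(A)$. If $g(A)\ge\rho F(A)$, uncut segments therefore supply at most half of $g(A)$. It follows that

$$\sum_{A:\ g(A)\ge\rho F(A)}g(A)\lesssim K\Big(\frac1\rho+\frac\Lambda N\Big).$$

Multiply by $2\rho$ and sum over $\rho$. Cells with $g<2F$ add only $O(1)$, so $X\lesssim K\Lambda$. □
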